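# Exact Network Structure Identification from Data Streams with Unmarked Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of linear systems can be reconstructed from the joint power spectrum of its data streams, provided that the streams share a time axis. When packets carry no time stamps and some are lost, the streams drift apart and their cross-correlations vanish. We show that the moral graph of a Gaussian network of arbitrary topology can still be recovered exactly, from one record and in polynomial time, for every loss probability below one. We also determine the cost. With time stamps, a record of length about $\varepsilon^{-2}$ resolves links of strength $\varepsilon$. Without them, for an even number $N$ of nodes, sufficiently long memory and sufficiently rare losses, the minimax length is $\varepsilon^{-(12-8/N)}$, up to an arbitrarily small change in the exponent.

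## I. Introduction

Passive network identification compares signals recorded by different sensors, so it depends on knowing which samples were taken at the same time. Subramanian, Lamperski and Salapaka [1] studied what happens when timing errors, noise and packet loss corrupt the data. Under their corruption models the streams remain jointly stationary, and spectral reconstruction acquires spurious links near the corrupt nodes.

This leaves open whether another method can recover the true structure, and how much data it would need. We answer both questions for a timing corruption whose errors accumulate: every sensor loses samples, and the receiver is not told which ones.

### A. Related Work

For ideal data, the inverse power spectrum encodes conditional independence [2] and reveals the moral graph of a linear network [3]. Spurious links due to corruption are characterized in [1], and for directed information in [4]. They can be removed in radial networks with well-separated corrupt nodes [5]. For static Gaussian models with unknown additive noise, an equivalence class of graphs is recoverable [6], [7]. These works retain a common time axis, as does work on dynamics with missing observations at known times [8].

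The alignment of two drifting sequences is related to directed polymers [9], [10] and to deletion-channel coding [11]. Trace reconstruction uses correlation tests to align corrupt copies of one string [12]. Our tracking step follows that idea, and our deconvolution uses the generating-function identity of [13], [14]. These works do not address conditional independence among several streams.

The lower bound borrows four ideas. Restricted frequency support hides information from low-order moments in multi-reference alignment [15]. Chaos expansions control weakly disordered polymers [16]. Strong data processing gives decay of conditional information [17]. Squared Hellinger distance is subadditive along Markov chains [18].

### B. Our Contribution

Theorem 1 gives exact recovery when every stream is corrupt, with no restriction on cycles or degrees. The estimator tracks the clocks only coarsely, and then measures products of cross-spectra around cycles through cumulants of the signal energies.

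Theorem 2 is a lower bound for all estimators. Together the two theorems identify the exponent $12-8/N$ for even $N$ and rare losses. It equals 8 for two nodes, equals 10 for four nodes, and tends to 12.

### C. Paper Organization

Section II gives background, and Section III describes the corruption. Sections IV and V contain the upper and lower bounds. Section VI concludes. The longer proofs are in the appendices.

### D. Notation

Limits are taken as $\varepsilon\to0$ with the other parameters fixed, uniformly over the model class.

We set $s=\lceil\log^2(1/\varepsilon)\rceil$.

$X\lesssim Y$ means $|X|\le Cs^CY$ for a constant $C$.

A quantity is *negligible* if it is $O(\varepsilon^c)$ for every $c$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously.

$H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ is the squared Hellinger distance.

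## II. Background on LTI Network Identification

### A. Dynamic Influence Model

Let $V=\{1,\dots,N\}$ and $y=\mathcal Gy+e$, where the $e_i$ are independent, zero-mean, stationary Gaussian processes. Write $R_{ij}(k)=\mathbb E\,y_i[t+k]y_j[t]$, and let $\Phi(\omega)$ be the power spectrum. Then

$$K:=\Phi^{-1}=(I-\mathcal G)^*\Phi_e^{-1}(I-\mathcal G).$$

Let $G(\Phi)$ be the graph with a link $i-j$ whenever $K_{ij}\not\equiv0$. It equals the moral graph except under pathological cancellations [1], [3], and it is the graph we seek.

**Definition 1 (Model Class).** Fix $\kappa\ge2$ and a memory $m\ge1$. The class $\mathcal M_\varepsilon$ consists of the models with

$$\kappa^{-1}I\preceq\Phi(\omega)\preceq\kappa I,\qquad |R_{ij}(k)|\le\kappa e^{-|k|/m},\tag{1}$$

in which every link of $G(\Phi)$ satisfies $\max_\omega|K_{ij}(\omega)|\ge\varepsilon$.

With ideal data, sample covariances up to lag $s$ recover $G(\Phi)$ from $\varepsilon^{-2-o(1)}$ time steps.

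### B. Cycle Sums

**Definition 2 (Cycle Sum).** For nonempty $S\subseteq V$, let

$$C_S(\omega)=\sum_\sigma\prod_{i\in S}\Phi_{i\sigma(i)}(\omega),$$

where $\sigma$ ranges over the permutations of $S$ consisting of a single cycle. This function is real and even. Its Fourier coefficients are denoted $\gamma_S(h)$.

**Lemma 1.** *Under (1), estimates of all cycle sums with uniform error $o(\varepsilon^2)$ give estimates of all $|K_{ij}|^2$, $i\ne j$, with uniform error $o(\varepsilon^2)$.*

*Proof.* Grouping permutations by their cycles gives $\det\Phi_S=\sum_\pi\prod_{B\in\pi}(-1)^{|B|-1}C_B$, where $\pi$ ranges over the partitions of $S$. Jacobi's identity gives

$$|K_{ij}|^2=\frac{\det\Phi_{V\setminus i}\det\Phi_{V\setminus j}-\det\Phi\,\det\Phi_{V\setminus\{i,j\}}}{(\det\Phi)^2}.$$

The cycle sums are bounded, and $\det\Phi\ge\kappa^{-N}$. ∎

### C. Probabilistic Preliminaries

Besides Wick's formula and the usual concentration inequalities, we use three standard facts.

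*Hypercontractivity* [19]. If $f=\sum_kf_k$ is a Hermite expansion by degree and $0<\varrho\le1$, then $\|\sum_k\varrho^kf_k\|_r\le\|f\|_2$ for $r\le1+\varrho^{-2}$. In particular, a Gaussian polynomial $f$ of bounded degree satisfies $f\lesssim\|f\|_2$ w.o.p.

*Khas'minskii's lemma.* If nonnegative adapted variables satisfy $\mathbb E[\sum_{n'\ge n}\xi_{n'}\mid\mathcal F_n]\le B$ for all $n$, then $\mathbb E(\sum_n\xi_n)^k\le k!B^k$.

*Strong data processing* [20]. Suppose that any two output laws of a channel $X\to Y$ are within total variation $\theta$. Then $I(W;Y)\le\theta I(W;X)$ for every Markov chain $W\to X\to Y$.

## III. Uncertainty Description

**Definition 3 (Unmarked Packet Drops).** Each sample $y_i[t]$, $1\le t\le T$, is lost with probability $q\in(0,1)$, independently of everything else. Let $\tau_i(1)<\tau_i(2)<\cdots$ be the retained times at node $i$. The receiver sees only the lists

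$$u_i[n]=y_i[\tau_i(n)].$$

We call $\tau_i$ the *clock* of stream $i$. Extending the losses beyond $T$ makes it a renewal process with $\tau_i(0)=0$ and geometric increments. By Bernstein's inequality, w.o.p.

$$\Big|\tau_i(n)-\tau_i(n')-\frac{n-n'}{1-q}\Big|\le s\sqrt{|n-n'|}\tag{2}$$

for all indices of polynomial size.

In the packet-drop model of [1], the previous value fills the slot of a lost sample. Here the slot disappears. The largest atom of $\tau_i(n)$ is $O(n^{-1/2})$, so $\mathbb E\,u_i[n]u_j[n']=O(n^{-1/2})$ for $i\ne j$. The limiting cross-spectra are zero, and they describe the empty graph.

**Remark 1.** We take $q$ to be common and known. Unknown, unequal rates $q_i\le q'<q$ reduce to this case. For each stream, draw a $\mathrm{Binomial}(T,1-q)$ length and keep a uniformly random subsequence of that length. This is possible w.o.p., and it reproduces Definition 3.

## IV. Exact Recovery for Perturbed LTI Systems

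### A. Example: A Ring of Weak Correlations

The following calculation is informal and is not used in the proofs. Let neighbors on a ring of even length $N$ have correlation $a$. An entry of $K$ between opposite nodes receives two contributions of size $\varepsilon=a^{N/2}$, one from each side of the ring. Whether they add or cancel depends on the sign of the product around the ring.

During $L$ steps, two clocks drift by $w=\sqrt L$. Correlating their energies gives a signal $a^2L$ against noise $\sqrt{Lw}$. Thus neighbors can be aligned to within $w\approx a^{-4}$.

The product around the ring has size $a^N$, and it is hidden among $w^{N-1}$ possible alignments. Measuring it should take

$$T\approx a^{-2N}w^{N-1}=\varepsilon^{-(12-8/N)}.$$

### B. Determining the Topology from Corrupt Data Streams

**Theorem 1.** *For every $m$ and $q\in(0,1)$ there is a finite $\beta=\beta(m,q)\ge0$, with*

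$$\beta\le m\log\frac1{1-2q}\qquad\text{when }q<\tfrac12,$$

*such that the following holds. For every $N\ge2$ and $\eta>0$, an estimator with running time polynomial in $1/\varepsilon$ returns $G(\Phi)$ w.o.p., for every model in $\mathcal M_\varepsilon$, whenever*

$$T\ge\varepsilon^{-(12-8/N+4\beta+\eta)}.\tag{3}$$

We may take $T$ to be the least integer satisfying (3), because the estimator reads only the first $n_0=\lfloor(1-q)T/2\rfloor$ samples of each stream.

Setting $R(k)=0$ for $|k|>s$ changes both $\Phi$ and the law of the data negligibly. By spectral factorization, we may therefore assume that

$$y[t]=\sum_{k=0}^sH_k\zeta[t-k],\tag{4}$$

where the $\zeta[t]$ are independent standard Gaussian vectors.

Put $\rho_{ij}^2=\sum_kR_{ij}(k)^2$, so that $\Phi_{ij}\lesssim\rho_{ij}$. Let $\Lambda=\lceil\varepsilon^{-\delta}\rceil$, with $\delta>0$ small in terms of $N$ and $\eta$. Below, exponents in expressions $\Lambda^C$ depend only on $N$, so we may assume $T\ge\Lambda^C\varepsilon^{-8}$.

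The first lemma forecasts alignments from past data.

**Lemma 2.** *(a) There are estimates with $|\hat\rho_{ij}-\rho_{ij}|\le\varepsilon/\Lambda$ w.o.p. for all $i\ne j$.*

*(b) Let $\alpha\le1$, and let $i,j$ be joined by a sequence of distinct nodes whose consecutive pairs have $\rho\ge\alpha$. Let $w$ be an integer with $\Lambda\alpha^{-4}\le w\le\sqrt{T/\Lambda}$. For every constant $D$, one can compute from these streams an index $\lambda(n)$ such that, w.o.p., for all $n\in[n_0/4,3n_0/4]$,*

$$|\tau_j(\lambda(n))-\tau_i(n)|\le C_0w,$$

*and the computation reads only samples taken before time $\tau_i(n)-Dw$. The constant $C_0$ does not depend on $D$.*

*Proof.* Let $L=\lfloor w^2/s^3\rfloor$ and $E_i(n)=u_i[n]^2-R_{ii}(0)$. For a pair of streams, define

$$Q(n,n')=\sum_{x=1}^L\sum_{|d|\le w}E_i(n+x)E_j(n'+x+d).$$

Condition on the clocks. By Wick's formula and (1), $Q$ has variance $O(Lw)$ and mean

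$$2\sum_{x,d}R_{ij}\big(\tau_i(n+x)-\tau_j(n'+x+d)\big)^2.$$

Its deviation from this mean is $\lesssim\sqrt{Lw}$ w.o.p.

By (2), the drift over $L$ samples is $o(w)$. Hence the mean is zero if $|\tau_i(n)-\tau_j(n')|\ge2w/(1-q)$. If this distance is at most $w/2$, the range of $d$ includes every nonzero term. Hoeffding's inequality for the losses in stream $j$ then shows that the mean is

$$2(1-q)\rho_{ij}^2\big(L+O(s\sqrt L)\big).$$

We replace each $R_{ii}(0)$ by the average of the first $n_0/10$ squares, which has error $\lesssim T^{-1/2}$. This changes $Q$ by $\lesssim w\sqrt{L/T}+Lw/T\lesssim\sqrt{Lw}$.

For (a), take $n=n'=w=\lfloor\sqrt{T/\Lambda}\rfloor$. Then $Q/(2(1-q)L)$ estimates $\rho_{ij}^2$ with error $\lesssim(\Lambda/T)^{1/4}$, which suffices.

For (b), first suppose $\rho_{ij}\ge\alpha$. Scan $n'=w,w+1,\dots$ until $Q(n,n')\ge(1-q)\alpha^2L$. Since $\alpha^2\sqrt w\ge\sqrt\Lambda$, this threshold dominates the deviation. The scan therefore stops with $|\tau_j(n')-\tau_i(n)|=O(w)$.

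In general, compose these scans along the sequence of nodes. Start at index $n-L-D'w$, and add $L+D'w$ to the result. By (2), both assertions hold when the constant $D'$ is large. ∎

The next lemma is the main step. For $0\le k\le Ns$, define

$$\mu_{S,k}=\mathbb E\,\gamma_S\big(\tau(k)\big),$$

where $\tau$ is a clock as in Definition 3.

**Lemma 3.** *Suppose that the nodes of $S$ are arranged in a path whose consecutive pairs $e$ satisfy $\rho_e\ge\alpha_e$, for given numbers $\alpha_e\in[\varepsilon/\Lambda,1]$. Then each $\mu_{S,k}$ can be estimated in polynomial time, w.o.p., with error at most*

$$\Lambda^CT^{-1/2}\prod_e\alpha_e^{-2}.$$

The proof is in Appendix A. The difficulty is that the same data serve both to align the streams and to estimate the cycle sum, at several different scales.

It remains to undo the averaging over the clock.

**Lemma 4.** *There is $\beta$ as in Theorem 1 with the following property. For each fixed $0<\theta<1/(1+\beta)$, estimates of all $\mu_{S,k}$ with error at most $\Delta\le1$ determine $C_S$ with uniform error $\lesssim\Delta^\theta$.*

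*Proof.* By (1) and (4), $\gamma_S$ is supported on $|h|\le Ns$ and satisfies $|\gamma_S(h)|\le C(1+|h|)^Ne^{-|h|/m}$. Use linear programming to find an even sequence with these properties that fits the estimates within $\Delta$. Let $d$ be its difference from $\gamma_S$. Then $|d(0)|\le2\Delta$.

Put $g(z)=\sum_{h\ge1}d(h)z^{h-1}$. The negative binomial law of $\tau(k)$ gives

$$\sum_{k\ge1}\mathbb E\,d(\tau(k))\,x^{k-1}=(1-q)\,g\big(q+(1-q)x\big).$$

Hence $g\lesssim\Delta$ on the disk $|z-q|\le1-q$. Also $g=O(1)$ on $|z|\le\varrho$, for any fixed $\varrho\in(1,e^{1/m})$. The two-constants theorem gives $g\lesssim\Delta^{\theta_0}$ on the unit circle, for some $\theta_0(m,q)>0$. This gives a finite $\beta$.

If $q<1/2$, the first disk contains $|z|\le1-2q$. Hadamard's three-circles theorem then gives the exponent $\log\varrho/\log(\varrho/(1-2q))$. Let $\varrho$ approach $e^{1/m}$. ∎

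*Proof of Theorem 1.* Fix $S$ and let $\ell=|S|$. Search for a path through $S$ such that

$$\hat\rho_e\ge\varepsilon/\sqrt\Lambda\quad\text{for all }e,\qquad\prod_e\hat\rho_e\ge\varepsilon^{2-2/\ell}/\Lambda.\tag{5}$$

For $\ell=1$ the empty path qualifies.

Suppose that some cycle through $S$ has $\prod\rho_e\ge\varepsilon^2/\sqrt\Lambda$. Delete its weakest edge. The remaining product is at least $(\varepsilon^2/\sqrt\Lambda)^{1-1/\ell}$. Since all $\rho_e\le\kappa$, each remaining edge has $\rho_e\ge c\varepsilon\Lambda^{-1/4}$ for a constant $c>0$. By Lemma 2(a), this path satisfies (5).

Consequently, if the search fails, then $C_S\lesssim\varepsilon^2/\sqrt\Lambda$, and we estimate $C_S$ by zero.

If the search succeeds, let $\alpha_e$ be the largest power of two not exceeding $\min(\hat\rho_e,1)/2$. Lemma 3 holds simultaneously for all admissible choices of such numbers. By (3) and (5), its error is at most

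$$\Lambda^CT^{-1/2}\varepsilon^{-4+4/N}\le\Lambda^C\varepsilon^{2+2\beta+\eta/2}.$$

For small $\delta$, Lemma 4 gives $C_S$ within $o(\varepsilon^2)$.

Now apply Lemma 1. Declare a link when the estimate of $|K_{ij}|^2$ exceeds $\varepsilon^2/2$ somewhere on a frequency grid of mesh $\varepsilon^2$. This grid suffices because (1) bounds the derivative of $K$. ∎

**Corollary 1.** *Suppose that $G(\Phi)$ has degrees at most a known constant $d$, and allow the number of nodes to grow polynomially in $1/\varepsilon$. Then Theorem 1 holds with $d+2$ in place of $N$ in (3).*

*Proof.* The estimates above use only (1), which subnetworks inherit. For every $i$, every $S\not\ni i$ with $|S|\le d$, and every other $j$, estimate the squared modulus of $(\Phi_{S\cup\{i,j\}}^{-1})_{ij}$ within $o(\varepsilon^2)$.

These entries vanish for all $j$ if $S$ contains the neighbors of $i$. Otherwise, let $U$ be the set of omitted neighbors, and let $\Phi'$ be the Schur complement of $\Phi_S$. Then $K_{ii}\Phi'_{iU}=-K_{iU}\Phi'_{UU}$, so $\|\Phi'_{iU}\|\ge\varepsilon/\kappa^2$ at some frequency. One of the entries therefore has modulus at least $\varepsilon/(\kappa^4\sqrt d)$.

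Thus the neighbors of $i$ form the smallest set $S$ for which all these estimates are below $\varepsilon^2/(2d\kappa^8)$. ∎

## V. Limits of Identification from Corrupt Data Streams

### A. Two Ring Networks

Let $N$ be even. Put $a=\varepsilon^{2/N}$ and $p=\lceil c_*\log(1/a)\rceil$, where the constant $c_*$ is chosen last. Let $r$ be the filter with frequency response

$$\hat r(\omega)=\sin^{2p}(\omega/2).$$

It is supported on $[-p,p]$ and has $\sum_k|r(k)|=1$. Its response is concentrated near $\omega=\pi$, where a change of sign resembles a delay of one sample.

Let $U_\pm$ be the cyclic shift on $V$ with one entry multiplied by $\pm1$, so that $U_\pm^N=\pm I$. Define

$$\Phi_\pm=I+a\hat r\,(U_\pm+U_\pm^\top).\tag{6}$$

These spectra satisfy (1) for $m\ge2c_*$ and small $\varepsilon$.

Expand $K_\pm=\Phi_\pm^{-1}$ in powers of $a$ at $\omega=\pi$. Entries at ring distance $d<N/2$ have modulus $(1+o(1))a^d$. Entries of $K_+$ between opposite nodes have modulus $(2+o(1))\varepsilon$. Those of $K_-$ vanish at every frequency, because $K_-$ is a symmetric polynomial in $U_-$ while $U_-^{N/2}$ is antisymmetric.

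Hence $G(\Phi_+)$ is complete, $G(\Phi_-)$ lacks exactly the links between opposite nodes, and every link has strength at least $\varepsilon$.

**Remark 2.** Both graphs are moral graphs of dynamic influence models with two-sided filters. For $K_+$, use a Cholesky factorization. The matrix $K_-$ is a Laurent polynomial in $U_-$ of degree below $N/2$, with coefficients close to those of the constant 1. Its Fejér–Riesz factorization gives a network in which the parents of each node are among the preceding $N/2-1$ nodes on the ring.

### B. Indistinguishability of the Two Networks

**Theorem 2.** *Let $N$ be even and $\eta\in(0,1)$. There is $m_0(N,\eta)$ such that, for all $m\ge m_0$ and $q\in(0,1)$, the class $\mathcal M_\varepsilon$ contains two models with different graphs whose data laws are at total variation distance $o(1)$, uniformly over*

$$T\le\varepsilon^{-(12-8/N-\eta)}.$$

For this section and Appendix B, reset the scales to

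$$\delta=\eta/4,\qquad L=\lfloor a^{-8+2\delta}\rfloor,\qquad w=\lfloor a^{-4+2\delta}\rfloor.$$

We give the receiver extra information by cutting each stream into $\max(1,\lfloor T/L\rfloor)$ blocks. The outer cuts are at $0$ and $T$. The $k$th inner cut of stream $i$ is at time $kL+\xi_{i,k}$. The $\xi_{i,k}$ are independent, and each is a sum of $p$ independent uniform variables on $\{0,\dots,w-1\}$.

The block $Y_k$ consists of the $N$ lists retained after cut $k$, up to and including cut $k+1$. The cut times stay hidden, since exact common cuts would resynchronize the streams. The original data are a function of the blocks.

The next two lemmas are proved in Appendix B.

**Lemma 5.** *Fix $b$, and let $c_*$ be large in terms of $N,\delta,b$. For any window of at most $b+1$ consecutive blocks, the two laws satisfy $H^2=o(1)$. If the window contains neither the first nor the last block, then*

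$$H^2\lesssim a^{2N}Lw^{1-N}.$$

**Lemma 6.** *There is $b=b(N,\delta)$ with the following property. Under either model, the law of $(Y_k)$ is within total variation $o(1)$ of a Markov chain of order $b$. The marginals of this chain on $b+1$ consecutive blocks differ negligibly from the true ones.*

*Proof of Theorem 2.* Choose $b$ by Lemma 6, then $c_*$ by Lemma 5, and put $m_0=2c_*$.

For two Markov chains of order $b$, the distance $H^2$ is at most the sum of the distances over windows of $b+1$ blocks [18]. Indeed, condition on the $b$ blocks preceding the last one. The conditional affinity is a product $xx'$ of the affinities of the earlier blocks and of the last block. Use $xx'\ge x+x'-1$ and induct.

Only two windows contain an outer block. The sum over all the others is

$$\lesssim Ta^{2N}w^{1-N}\lesssim a^{-(6N-4)+N\eta/2}\,a^{6N-4-2\delta(N-1)}=a^{\eta/2}.$$

Thus the two chains, and hence the two data laws, are at distance $o(1)$. ∎

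Let $T^*(\varepsilon)$ be the least record length for which some estimator has error probability at most $1/3$ throughout $\mathcal M_\varepsilon$.

**Corollary 2.** *Let $N$ be even, $\eta\in(0,1)$, $m\ge m_0(N,\eta)$ and $0<q\le\eta/(20m)$. For all sufficiently small $\varepsilon$,*

$$\varepsilon^{-(12-8/N)+\eta}\le T^*(\varepsilon)\le\varepsilon^{-(12-8/N)-\eta}.$$

*Proof.* The condition on $q$ gives $4\beta\le\eta/2$. Apply Theorems 1 and 2. ∎

## VI. Conclusion

Unmarked packet drops erase all cross-spectra, yet they leave the moral graph recoverable for every topology. They raise the minimax exponent from at most 2 to $12-8/N$, for even $N$ and sufficiently long memory, however small the fixed loss probability is.

Some cases remain open. For odd $N$, adding an isolated node gives the lower exponent $12-8/(N-1)$, which does not match Theorem 1. For frequent losses, we have not determined whether the term $4\beta$ is needed. The analysis is asymptotic and relies on Gaussian process noise.

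## Appendix A: Proof of Lemma 3

### A. The Statistic

Number the path edges so that $\alpha_1\ge\alpha_2\ge\cdots$, and put $w_g=\Lambda^g\lceil\alpha_g^{-4}\rceil$. Successive scales differ by a factor of at least $\Lambda$, and all are at most $\sqrt{T/\Lambda}$.

Start with singleton sets, each having its node as root, and add the edges in order. *Join* $g$ unites two sets $A,A'$, with roots $i,j$, into a set $S_g$ with root $i$. We call $i,j$ the ends of the join. Lemma 2(b) gives a forecast $\lambda_g$ from stream $i$ to stream $j$ at scale $w_g$, using only streams in $S_g$.

Choose a constant $J$ with $\Lambda^{-J}\le T^{-N-3}$. A *$v$-bump* is a smooth function supported on an interval of length $O(v)$, whose derivative of each order $l\le J$ is $O(v^{-l})$.

Let $\chi$ be smooth and supported on $[-1,1]$, with $\sum_{z\in\mathbb Z}\chi(x-z)=1$. Let $\tilde\chi$ be smooth, equal to 1 for $|x|\le C_0+3$ and to 0 for $|x|\ge C_0+4$. Fix an integer $h>2C_0+7$, and define

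$$\psi(x)=\sum_{l=0}^J(-1)^l\binom Jl\chi(x-lh),\qquad \tilde\psi(x)=\sum_{l=0}^J(-1)^l\binom Jl\tilde\chi(x+lh).$$

The weight of join $g$ is

$$\Psi_g(n,n')=\sum_z\psi\Big(\frac{n-z}{w_g}\Big)\,\tilde\psi\Big(\frac{n'-\lambda_g(z)}{w_g}\Big).\tag{7}$$

The *anchors* $z$ are the multiples of $w_g$ in $[n_0/4,3n_0/4]$. All indices below lie within $o(T)$ of $[n_0/3,2n_0/3]$. W.o.p. the weights have three properties.

- **(W1)** $\Psi_g(n,n')=1$ if $|\tau_i(n)-\tau_j(n')|\le w_g$.
- **(W2)** The term with anchor $z$ vanishes unless $\tau_i(n)$ and $\tau_j(n')$ are within $O(w_g)$ of $\tau_i(z)$.
- **(W3)** In either argument, each term is a $w_g$-bump that sums to zero against every polynomial of degree below $J$.

Property (W2) follows from (2), and (W3) holds because $\psi,\tilde\psi$ are $J$th differences. For (W1), the two arguments in a term of (7) differ by at most $C_0+2$. Only the unshifted copies of $\chi,\tilde\chi$ can then contribute, and these contributions sum to 1.

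The constants here do not depend on the forecast lead $D$, which we choose last.

Fix $k\le Ns$. At the final root put $F_i(n)=u_i[n]u_i[n+k]$, and at the other nodes put $F_i(n)=u_i[n]^2$. Define $G_{\{i\}}=F_i$ and

$$G_{S_g}(n)=G_A(n)\sum_{n'}\Psi_g(n,n')G_{A'}(n').\tag{8}$$

Thus $G_{S_g}(n)$ is a sum of products $\prod F\prod\Psi$ over one index per stream, with the root index fixed at $n$.

For a set $B$, let $\operatorname{cum}_B(n_B)$ be the joint cumulant of $(F_i(n_i))_{i\in B}$ given the clocks. For a rooted set $A$, let $c_A$ be the expected sum of $\operatorname{cum}_A$ over all indices except that of the root.

The connected Wick pairings are the cycles through $A$, each with multiplicity $2^{|A|-1}$. Each time at a non-root node is retained with probability $1-q$. Therefore $c_A=O(1)$ and

$$c_S=\big(2(1-q)\big)^{|S|-1}\mu_{S,k}.\tag{9}$$

All variables below have polynomially bounded moments. We may therefore insert or remove events holding w.o.p. at negligible cost. Outside a negligible event, the same is true of conditional expectations.

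### B. The Mean

Let $\mathcal F_t$ be generated by the innovations and losses up to time $t$.

**Lemma 7.** *Let $A$ be formed by a join of scale $w$, with root $i$. For a large constant $C_1$, put $t_*=\tau_i(n-C_1w)$. Then w.o.p.*

$$\big|\mathbb E[G_A(n)\mid\mathcal F_{t_*}]-c_A\big|\le1/T.$$

*Proof.* All expectations are conditional on $\mathcal F_{t_*}$. By (W2), the factors $F$ occur within $O(w)$ of $\tau_i(n)$, and hence after $t_*+s$.

*Step 1: Separating the factors from the weights.* Compute $F^t$ from the true innovations up to time $t$ and independent copies afterwards, keeping the clocks. Let $G^t=\sum\prod F^t\prod\Psi$, with the true weights. For some $t=t_*+O(w)$ this equals $G_A(n)$.

Let $\Psi'$ denote the weights after $\zeta[t]$ alone is resampled. Exchangeability gives

$$\mathbb EG^t-\mathbb EG^{t-1}=\mathbb E\sum\prod F^t\Big(\prod\Psi-\prod\Psi'\Big).\tag{10}$$

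Telescope the difference, so that one join $e$ carries $\Psi_e-\Psi'_e$ and every other join carries $\Psi$ or $\Psi'$.

Next, average $\prod F^t$ over the independent copies and expand in cumulants. This gives a sum, over partitions of $A$ into *clusters* $B$, of products of cumulants $\operatorname{cum}^t_B$. Such a cumulant vanishes unless its times are within $O(s^2)$ of one another. It equals $\operatorname{cum}_B$ if all its times exceed $t+s$.

Fix a partition. Call a join *crossing* if its ends lie in different clusters. By (W1), the weight of any other join can be replaced by 1, or by 0 if it is a difference. Let $Z$ be the resulting sum over indices.

*Step 2: A cancellation.* Let $f$ be a crossing join. Let $B$ be a cluster at one of its ends that does not contain the root of $A$. Assume that:

1. $\operatorname{cum}^t_B=\operatorname{cum}_B$ wherever either could contribute to $Z$;
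2. no crossing join $g<f$ has $S_g\cap B\ne\emptyset$.

We claim that

$$\mathbb EZ\lesssim T^N\Lambda^{-J}.\tag{11}$$

Let $j\in B$ be the end of $f$, and fix the indices outside $B$. Let $t_0$ be the time of the sample at the other end of $f$, minus $C_2w_f$. Here $C_2$ is large, and $C_1$ is larger still, so that $t_0>t_*$ in all contributing terms.

Condition on the true and resampled innovations, on the clocks outside $B$, and on the clocks in $B$ up to $t_0$. The later losses in $B$ remain independent. The cumulants of the other clusters are now fixed, as are the weights with $S_g\cap B=\emptyset$.

Every other crossing join has $g\ge f$. In a contributing term, all times in $S_g$ are within $O(w_g)$ of $t_0$, by (W2) and the supports of the cumulants. The same holds for the anchor. For large $D$, its forecast reads only samples taken before $t_0$.

We may therefore delete from these weights all anchors whose forecasts read a later sample. This leaves the sum unchanged w.o.p. and preserves (W3). It also makes the weights measurable with respect to the conditioning.

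Let $\nu_B$ be the vector of sample counts at $t_0$. Contributing indices satisfy $n_B-\nu_B=O(w_f)$ and $n_j-\nu_j\ge w_f$. The crossing weights at $B$ other than that of $f$ have scale at least $\Lambda w_f$. Replace their product by its Taylor polynomial $P(n_B-\nu_B)$ of degree below $J$. The error per term is $\lesssim\Lambda^{-J}$.

It remains to sum the weight of $f$ against

$$\mathbb E\sum_{n_{B\setminus j}}P(n_B-\nu_B)\operatorname{cum}_B(n_B).\tag{12}$$

Consider the vector of counts at time $\tau_j(n_j-s^3)$, minus $\nu_B$. It is a sum of $n_j-s^3-\nu_j$ i.i.d. vectors. Its moments of order $l$ are thus polynomials in $n_j$ of degree at most $l$.

The cumulant, and the remaining part of each index, depend only on the loss pattern after that time. This pattern is independent of the vector of counts, and its law does not depend on $n_j$. Hence (12) is a polynomial in $n_j$ of degree below $J$. Property (W3) annihilates it, which proves (11).

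*Step 3: Applying the cancellation.* In a term of (10), we may assume that $e$ is crossing. Anchors whose forecasts read only samples before $t$ cancel in $\Psi_e-\Psi'_e$. The remaining anchors occur after $t+Dw_e$.

Let $\mathcal K$ be the set of nodes connected to $e$ through clusters and joins $g\le e$. All its times are within $O(w_e)$ of such an anchor, so they exceed $t+s$.

Take $f$ to be the first crossing join in $\mathcal K$. Condition 1 then holds. Condition 2 holds because any $S_g$ with $g<f$ that meets $B$ lies in $\mathcal K$. Summing (11) over $t$ gives

$$\mathbb EG_A(n)-\mathbb EG^{t_*}\lesssim T^{-2}.$$

Finally, expand $G^{t_*}$ in the same way. Condition 1 now always holds. For a partition with several clusters, apply (11) to its first crossing join. The partition with one cluster contributes $c_A$, by (W1). ∎

### C. The Fluctuations

Let $\mathcal V_A^2$ be the product of the scales of the joins inside $A$.

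**Lemma 8.** *Let $w$ be the largest scale inside $A$, with $w=1$ for a singleton. For each fixed $v$-bump $\varphi$ with $\Lambda w\le v\le T$, w.o.p.*

$$\Big|\sum_n\varphi(n)\big(G_A(n)-c_A\big)\Big|\le\Lambda^C\mathcal V_A\sqrt v.$$

*Proof.* For a singleton, $F_i$ is stationary, $O(s)$-dependent and $\lesssim1$ w.o.p. Hoeffding's inequality on residue classes gives the claim.

Now let $A$ unite $A_1$ and $A_2$ at scale $w$. Split $\varphi$ into $O(v/(\Lambda w))$ bumps $\varphi_l$ of scale $\Lambda w$ with bounded overlap. By (7) and (8),

$$\sum_n\varphi_l(n)G_A(n)=\sum_z\Big[\sum_n\varphi_l(n)\psi\Big(\frac{n-z}w\Big)G_{A_1}(n)\Big]\Big[\sum_{n'}\tilde\psi\Big(\frac{n'-\lambda(z)}w\Big)G_{A_2}(n')\Big].$$

There are $O(\Lambda)$ contributing anchors. Each bracket contains a $w$-bump from a fixed family of polynomial size. By (W3), each of these bumps has sum $O(1)$.

The induction hypothesis therefore bounds the display by

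$$\Lambda^Cw\,\mathcal V_{A_1}\mathcal V_{A_2}=\Lambda^C\sqrt w\,\mathcal V_A.$$

The term $c_A\sum_n\varphi_l(n)$ obeys the same bound, since $\mathcal V_A\ge\sqrt w$.

W.o.p. the display depends only on data up to $O(w)$ steps after the end of its bump. Divide the bumps into $O(1)$ classes, each with well-separated supports. By Lemma 7, the centered sums in one class are martingale differences, apart from negligible truncations and a total drift of $O(1)$. Azuma's inequality completes the induction. ∎

To prove Lemma 3, take a nonnegative $T$-bump supported in $[n_0/3,2n_0/3]$ with sum of order $T$. By Lemma 8, $\sum\varphi G_S/\sum\varphi$ estimates $c_S$ within $\Lambda^C\mathcal V_S/\sqrt T$. Now use (9) and $\mathcal V_S\le\Lambda^C\prod_e\alpha_e^{-2}$. The scans and the recursion (8) take polynomial time. ∎

## Appendix B: Proofs of Lemmas 5 and 6

### A. Short Records Are Nearly White

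Realize (6) as $y_i=(x_i+x_i')/\sqrt2$. The pairs $(x_i,x'_{i+1})$, indexed cyclically, are independent. Each has white unit-variance components and cross-covariance $\pm2ar$.

**Lemma 9.** *Sample each component at a prescribed number $O(L)$ of increasing times, independently of the signals. Suppose that, in each pair, one component has a geometric renewal clock that is independent of the other component's clock. Condition on an event of probability at least $a^{O(1)}$ that depends only on the clocks and on other randomness independent of the signals.*

*Let $f$ be the density of the samples relative to standard Gaussian measure. Then:*

*(i) $|f-1|\le a^{\delta/9}$ outside a set of negligible Gaussian measure;*

*(ii) the Hermite terms of degree above $2M$ have total squared norm at most $a^{M\delta/4}$.*

*Proof.* Raise the amplitude to $a_1=a^{1-\delta/8}$, keeping $r$, and call the density $f_1$. Take two independent copies of the clocks. For one pair, denote them by $(\sigma,\tau)$ and $(\sigma',\tau')$, where $\sigma$ is the renewal clock.

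Let $B_{nn'}=\pm2a_1r(\sigma(n)-\tau(n'))$, and define $B'$ similarly. Gaussian integration gives

$$\|f_1\|_2^2=\mathbb Ee^\Xi,\qquad\Xi=\sum_{\text{pairs}}\ \sum_{k\ge1}\frac1k\operatorname{tr}\big((BB'^\top)^k\big),$$

with both copies conditioned. We first bound $\Xi$ without the conditioning.

Call $(n,n')$ a *double contact* if both $|\sigma(n)-\tau(n')|\le p$ and $|\sigma'(n)-\tau'(n')|\le p$. Let $\mathcal O$ count the double contacts.

Given the other three clocks, a double contact at $n$ requires $\sigma(n)$ to lie in a set of size $O(p^2)$. A sum of $l$ geometric increments has atoms $O(l^{-1/2})$. By Khas'minskii's lemma, $\mathcal O$ has a bounded exponential moment at a scale $\lesssim\sqrt L$.

The $k$th trace sums over closed walks that alternate between entries of $B$ and $B'$. Since the clocks are increasing, the largest indices on the two sides of such a walk form a double contact. The absolute row and column sums are at most $2a_1$. Starting the walk at its largest row index bounds the trace by $k(2a_1)^{2k}\mathcal O$. Thus the terms with $k\ge2$ total $O(a_1^4\mathcal O)$.

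The first trace is $4a_1^2\sum_ng_n(\sigma(n))$, where

$$g_n(t)=\sum_{n'}r\big(t-\tau(n')\big)\,r\big(\sigma'(n)-\tau'(n')\big),\qquad|g_n|\le1.$$

Let $\phi$ be the characteristic function of one increment. Its modulus is bounded below 1 on $\pi/2\le|\omega|\le\pi$. So, for large $c_*$, the mean of $g_n(\sigma(n))$ given the clock $s$ steps earlier has modulus at most

$$\sup_\omega\hat r(\omega)|\phi(\omega)|^s\le1/L.$$

Up to $O(s)$, the sum therefore splits into $s$ martingales, one per residue class. Their increments $d_n$ satisfy $|d_n|\le2$ and $\sum d_n^2=O(\mathcal O+1)$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$, together with Cauchy–Schwarz, gives

$$\mathbb Ee^{\lambda\sum d_n/2}\le\big(\mathbb Ee^{\lambda^2\sum d_n^2}\big)^{1/2},\qquad|\lambda|\le\tfrac14.$$

Hence the sum has a bounded exponential moment at a scale $\lesssim L^{1/4}$.

By Hölder's inequality over the pairs, $\mathbb Ee^{|\Xi|/\theta}=O(1)$ for some $\theta\lesssim a_1^2L^{1/4}\le a^{\delta/4}$. The conditioning multiplies probabilities by at most $a^{-O(1)}$. Splitting at $\Xi=s\theta$ gives

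$$\|f_1-1\|_2^2\le e^{s\theta}-1+a^{-O(1)}e^{-s/2}\lesssim a^{\delta/4}.$$

The density of $\mathcal N(0,I+A)$ has the Hermite expansion

$$\sum_{k\ge0}\frac1{k!}:\!\big(\tfrac12u^\top Au\big)^k\!:\ ,\tag{13}$$

where the colons denote Wick products. So the degree-$2k$ term of $f$ is $a^{k\delta/8}$ times that of $f_1$. This proves (ii). Hypercontractivity bounds every fixed $L^l$ norm of $f-1$ by $\|f_1-1\|_2$, and Markov's inequality proves (i). ∎

Both conclusions pass to the samples of $y$. Their density is a Gaussian conditional expectation of $f$, which contracts norms and preserves Hermite degree.

### B. Proof of Lemma 5

Restart each clock at the left cut of the window. Let $\nu$ list the numbers of retained samples in its blocks. The law of $\nu$ is the same under both models.

There are $L^{O(1)}$ possible values of $\nu$. After discarding total probability $a^{6N}$, each remaining value has probability at least $a^{C_3}$, where $C_3=C_3(N,b)$. Given such a value, let $f_\pm$ be the two densities. Lemma 9(i) proves the first assertion.

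It also shows that $f_+\ge1/2$ outside a negligible set. Hence

$$H^2\le\mathbb E_\nu\|f_+-f_-\|_2^2+O(a^{6N}),$$

where the expectation is restricted to the remaining values. By Lemma 9(ii), we may omit degrees above $2M$, with $M=\lceil24N/\delta\rceil$.

By (13), the degree-$2k$ terms are indexed by *diagrams*. A diagram $\Gamma$ is a list of $k$ edges, each joining samples $(i,n),(j,n')$ in neighboring streams. Its coefficient is a bounded constant, depending on the model, times $a^kW(\Gamma)$, where

$$W(\Gamma)=\mathbb E\Big[\prod_{\text{edges}}r\big(\tau_i(n)-\tau_j(n')\big)\ \Big|\ \nu\Big].$$

The squared norm of a sum of such terms is at most a constant times the sum of the squared coefficients.

In each stream, sort the endpoints, with multiplicity. Divide them into *groups* wherever consecutive indices differ by more than $s$.

*Diagrams with a group of odd size.* Given the clocks, the probability of the counts $\nu$ is a product over the later cuts. A cut $t$ with prescribed cumulative count $n$ contributes

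$$\sum_{x=\tau_i(n)}^{\tau_i(n+1)-1}\mathbb P(t=x).$$

In $\mathbb P(\nu)W(\Gamma)$, express these probabilities and the factors $r$ as Fourier integrals. Put $\Delta=1/(2M+b+1)$. Cut frequencies outside $[-\Delta,\Delta]$ contribute negligibly. Edge frequencies farther than $\Delta$ from $\pi$ contribute $O(\cos^{2p}(\Delta/2))$.

For the remaining frequencies, the expectation factors over the left cuts and the clock increments. The frequency of an increment is within 1 of $\pi$ times the number of endpoints at or after it, modulo $2\pi$.

If a stream has an odd number of endpoints, the characteristic function of its left cut is negligible. Otherwise, a group of odd size forces a gap of more than $s$ increments followed by an odd number of endpoints. All but $b+1$ of these increments contribute factors with modulus bounded below 1. Increments at cuts contribute $O(1)$. The product is again negligible.

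There are only $L^{O(M)}$ diagrams, and $\mathbb P(\nu)\ge a^{C_3}$. So these diagrams contribute $O(a^{6N})$ when $c_*$ is large. The required $c_*$ does not depend on $q$.

*Diagrams whose groups all have even size.* Contract each group to a vertex. The resulting multigraph has even degrees and no loops, so every component has at least two edges.

Suppose that the coefficients under the two models differ. For $N\ge4$, some component uses the signed ring edge an odd number of times. Since all degrees are even, it uses every ring edge an odd number of times. It therefore meets every stream and has at least $N$ edges. For $N=2$, every component has these last two properties. In either case there are at most $(k-N)/2$ other components.

Take two independent copies of the clocks given $\nu$. Then $W(\Gamma)^2$ is at most the probability that every edge of $\Gamma$ is a double contact. W.o.p. there are $\lesssim\sqrt L$ double contacts, and all clock increments are at most $s$. A component made of contacts is determined by one endpoint, up to $\lesssim1$ choices.

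Let $\mathcal O_N$ count the indices $n$ in stream 1 for which there are $n_2,\dots,n_N$ with $\tau_i(n_i)-\tau_1(n)=O(s^2)$ in both copies. The number of contributing diagrams with $k$ edges is then

$$\lesssim\mathcal O_N\,(\sqrt L)^{(k-N)/2}.$$

We claim that $\mathbb E\,\mathcal O_N\lesssim Lw^{1-N}$. Condition on the second copy, on $\tau_1$, on all clock increments, and on the differences between the cuts within each stream. These determine $\nu$. For each $n$, the left cut of every other stream must then lie in a set of size $\lesssim1$.

These left cuts are conditionally independent, and the law of each depends only on its own stream's cut differences. Suppose that there are $l+1$ cuts. The differences take at most $(2pw)^l$ values, and each joint atom of the cuts is at most $w^{-l-1}$. The expected largest conditional atom of a left cut is thus $\lesssim1/w$. This proves the claim.

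Since $a^4\sqrt L\le1$, we conclude that

$$H^2\lesssim a^{2N}Lw^{1-N}\sum_{k=N}^M(a^4\sqrt L)^{(k-N)/2}+a^{6N}\lesssim a^{2N}Lw^{1-N}.\qquad∎$$

### C. Proof of Lemma 6

Write the spectrum of a pair as $I+A(\omega)$, and replace it by the inverse of $\sum_{j=0}^s(-A(\omega))^j$. This changes the data law negligibly and makes the pair an autoregression of order $sp$.

Let the state $X_k$ consist of the $k$th cuts and the values of each component from time $kL-sp$ up to its cut. Given $X_k$, the pair $(Y_k,X_{k+1})$ is independent of the earlier blocks and states.

We first show that, for every block except the last, there is a fixed law $\Pi_k$ such that w.o.p.

$$\big\|\operatorname{Law}(Y_k,X_{k+1}\mid X_k)-\Pi_k\big\|_{\mathrm{TV}}\le a^{\delta/10}.\tag{14}$$

Fix the $k$th cuts. Split the time axis of each pair at the earlier of its two cuts and at $kL+\lfloor L/2\rfloor$. Compare with the law under which the three pieces are independent and each has the original covariance.

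Apart from a negligible error, this changes $O(p^2)$ covariance entries, each by $O(a)$. The log-likelihood ratio is therefore $\lesssim a$ w.o.p. under both laws. So the conditional laws given $X_k$ differ by $\lesssim a$ w.o.p., and we may work with independent pieces.

The last piece, with its losses and cuts, has a fixed law. In the middle piece, the retained counts are binomial. Their laws are within $O(pw/\sqrt L)\lesssim a^\delta$ of those for zero cut offsets.

In each pair, only the component with the later cut has middle-piece values belonging to $X_k$. These values are independent standard Gaussians. Regard them as extra samples of that component; the other component still has a renewal clock. Lemma 9(i) now shows that, for all but a negligible set of these values, the retained samples are within $2a^{\delta/9}$ of white noise. Counts of very small probability are discarded as in Lemma 5. This proves (14).

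Next we make the state finite. Round the values to a grid of mesh $e^{-s}$, and merge all states having a value larger than $s$ in modulus. For an unmerged cell containing a state that satisfies (14), use the transition law of one such state. For every other cell, use $\Pi_k$.

Conditional Gaussian means are linear in the state with bounded norm, and conditional covariances are bounded below. The resulting chain therefore differs negligibly from the original. Its states have entropy at most $L$, and any two transition laws are within $\theta=2a^{\delta/10}$.

Strong data processing gives, for $j\le k$,

$$
\begin{aligned}
I(X_j;X_{k+1}\mid Y_j,\dots,Y_k)&\le I(X_j;X_{k+1},Y_k\mid Y_j,\dots,Y_{k-1})\\
&\le\theta\,I(X_j;X_k\mid Y_j,\dots,Y_{k-1}).
\end{aligned}
$$

Iterating $b$ times and applying ordinary data processing yields

$$I(Y_k;Y_0,\dots,Y_{k-b-1}\mid Y_{k-b},\dots,Y_{k-1})\le\theta^bL.$$

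The sum of these terms is the relative entropy from $(Y_k)$ to the Markov chain of order $b$ with the same window marginals. It is at most $T\theta^b\le a^{-6N}\theta^b$, which tends to zero for $b>60N/\delta$. Pinsker's inequality completes the proof. ∎
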